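# A Short Proof that the Production-Transportation Problem with a Fixed Number of Sources is Strongly Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Production-Transportation problem, (*PTP*), asks for the cheapest way to serve $n$ sinks from $m$ uncapacitated sources when shipping costs are linear and the production cost is concave. Hochbaum and Hong solved it in $O(n^{2m-2})$ operations for fixed $m\ge2$, given an oracle for the production cost and a shipping cost matrix with the Monge property. We give a short, self-contained proof of their theorem. It yields $O(n^m)$ operations in the same model and needs no Monge property. This stronger statement also follows from known geometric methods, so the contribution is the proof, which consists of one exchange argument and a dynamic program that counts the sinks served by each source.

**Keywords:** Production-Transportation problem, concave minimization, dynamic programming, strongly polynomial algorithm

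A concave function attains its minimum over a polytope at a vertex, so it can be minimized efficiently whenever one can write down a short list of vertices containing an optimal one. In the Production-Transportation problem, (*PTP*), the vertices are the $m^n$ assignments of $n$ sinks to $m$ sources. This paper gives an elementary construction of such a list for fixed $m$.

Tuy, Dan and Ghannadan [TDG93] solved the case of two sources in $O(n\log n)$ operations. Hochbaum and Hong [HH93] proved that (*PTP*) is *NP*-hard in general. Their main theorem is an $O(n^{2m-2})$ bound for fixed $m\ge 2$ when the cost matrix has the Monge property. Its proof runs Hoffman's greedy algorithm [Hof63] with symbolic supplies, branches until the two-source theorem applies, and computes the vertices of the resulting parameter regions. Tuy, Ghannadan, Migdalas and Värbrand [TGMV96] obtained strong polynomiality for fixed $m$ without the Monge property, also by a parametric method. (We have not had access to their full text, and make no comparison with their running time.)

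The shortest earlier route that we know is the general method of Onn and Rothblum [OR04, Theorem 2.6]. Applied to the vector formed by $m-1$ supplies and the shipping cost, it gives $O(n^m)$ operations and $O(n^{m-1})$ evaluations. It projects the feasible polytope, refines the normal fan of the projection by that of a zonotope, and lists the vertices of the zonotope with the hyperplane arrangement algorithm of [EOS86].

We prove the same bounds directly from the definition of concavity. The idea is to ignore the demands and the production cost while making the list. For each way of prescribing *how many* sinks each source serves, take any one assignment that would be cheapest to ship if all demands were 1. One of these assignments is optimal for the actual instance. The proof uses no parametric programming, duality, arrangements or tie-breaking rule, and it cites no other theorem or algorithm.

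Indexing assignments by these counts is not new. They are the *coarse types* of Dochtermann, Joswig and Sanyal [DJS12, Proposition 2.7 and Theorem 2.9], who show that the full-dimensional cells of a tropical hyperplane arrangement have distinct coarse types. Our dynamic program is the usual expansion of the tropical product of linear forms that they consider. What we add is Lemma 3.1, which links the counts directly to optimality in (*PTP*), for arbitrary demands and in the presence of ties.

Section 1 fixes the notation. Section 2 records a short proof of *NP*-hardness for completeness and is not used later. Section 3 proves the main theorem, and Section 4 lists some remaining questions.

## 1. The Problem and Its Vertices

There are sources $1,\ldots,m$, with $m\ge2$, and sinks $1,\ldots,n$. Shipping one unit from $i$ to $j$ costs $c_{ij}$. Sink $j$ has demand $b_j$, and we assume $b_j>0$ because sinks without demand can be deleted. Put $B=b_1+\cdots+b_n$.

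The production cost $g$ is any real-valued concave function on
$$D=\{\alpha\in\mathbf R^m:\ \alpha\ge0,\ \alpha_1+\cdots+\alpha_m=B\}.$$
It need not be separable, monotone or continuous. As in [HH93], an arithmetic operation, a comparison and an evaluation of $g$ each count as one operation.

Let $X$ be the set of nonnegative $m\times n$ matrices with column sums $b_1,\ldots,b_n$, and let $r(x)$ be the vector of row sums of $x$. Write $c\cdot x=\sum_{i,j}c_{ij}x_{ij}$. The problem is
$$(PTP)\qquad F^*=\min_{x\in X}F(x),\qquad F(x)=g(r(x))+c\cdot x .$$
Since $r$ is linear, $F$ is concave.

An *assignment* is a word $\sigma=\sigma_1\cdots\sigma_n$ with letters in $\{1,\ldots,m\}$. It defines the matrix $x^\sigma\in X$ in which sink $j$ receives all of $b_j$ from source $\sigma_j$. Every $x\in X$ is a convex combination of these matrices: if the $\sigma_j$ are drawn independently with $\Pr(\sigma_j=i)=x_{ij}/b_j$, then the mean of $x^\sigma$ is $x$. By concavity, $F(x)\ge\min_\sigma F(x^\sigma)$. Hence the minimum in (*PTP*) exists, and
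$$F^*=\min_\sigma F(x^\sigma). \tag{1.1}$$
We call $\sigma$ *optimal* if $F(x^\sigma)=F^*$.

## 2. The Hardness of (*PTP*)

The reduction in [HH93] is from **SET COVER**. The familiar reduction of that problem to facility location avoids the estimates needed there.

**Theorem 2.1** ([HH93]): When $m$ is part of the input, (*PTP*) is *NP*-hard, even with unit demands and a separable, symmetric $g$.

**Proof:** Given sets $S_1,\ldots,S_m$ with union $\{1,\ldots,n\}$, it is *NP*-hard to find the least number $k$ of them that have the same union [GJ79]. Put $b_j=1$ and $g(\alpha)=\sum_i\min\{\alpha_i,1\}$. Let $c_{ij}=0$ if $j\in S_i$, and $c_{ij}=1$ otherwise. Then $F(x^\sigma)$ is the number of sources used by $\sigma$ plus the number of sinks $j$ with $j\notin S_{\sigma_j}$.

A cover of size $k$ gives an assignment of cost at most $k$. Conversely, take the sets used by an assignment $\sigma$, and add one set containing $j$ for each $j\notin S_{\sigma_j}$. This is a cover of size at most $F(x^\sigma)$. By (1.1), $F^*=k$. □

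## 3. A Strongly Polynomial Algorithm for a Fixed Number of Sources

Subsection 3.1 shows that one assignment for each vector of counts is enough. Subsection 3.2 finds these assignments, which completes the proof of the main theorem. Subsection 3.3 deduces a statement about the parametric problem of [HH93].

### 3.1 An Exchange Lemma

Let $\sigma=\sigma_1\cdots\sigma_\ell$ be a word of length $\ell\le n$. Its *type* is the vector $(k_1,\ldots,k_m)$, where $k_i$ is the number of occurrences of the letter $i$. Its *unit cost* is
$$u(\sigma)=\sum_{j=1}^{\ell}c_{\sigma_j j}.$$
Neither depends on the demands or on $g$.

**Lemma 3.1:** Let $\sigma$ be an optimal assignment. If $\tau$ is an assignment of the same type with $u(\tau)\le u(\sigma)$, then $\tau$ is optimal.

**Proof:** Choose $0<\varepsilon<\min_j b_j$. Starting from $x^\sigma$, move $\varepsilon$ from row $\sigma_j$ to row $\tau_j$ in every column $j$. Call the result $y\in X$. Since $\sigma$ and $\tau$ have the same type, each row gains exactly as much as it loses. The production cost is therefore unchanged, and
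$$F(y)=F^*+\varepsilon\,\bigl(u(\tau)-u(\sigma)\bigr)\le F^*.$$

Put $\delta=\varepsilon/B$, so that $0<\delta<1$. For every $j$ we have $y_{\tau_j j}\ge\varepsilon\ge\delta b_j$. Thus the matrix $w=(y-\delta x^\tau)/(1-\delta)$ is nonnegative. Its column sums are the $b_j$, so $w\in X$. By concavity,
$$F^*\ \ge\ F(y)\ \ge\ \delta F(x^\tau)+(1-\delta)F(w)\ \ge\ \delta F(x^\tau)+(1-\delta)F^*.$$
Hence $F(x^\tau)\le F^*$. □

### 3.2 The Algorithm

Algorithm **Count**, shown in Figure 1, builds words one letter at a time and keeps one word of each type. Ties are resolved arbitrarily.

```
Algorithm Count

begin
1   L_0 ← {empty word};
    for j = 1 to n do
    begin
2       append each of the letters 1,...,m to each word of L_{j-1};
3       among the resulting words, keep one of least unit cost
        for each type, and let L_j be the set of words kept;
    end;
4   return x^τ for a word τ in L_n that minimizes F(x^τ);
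end;
```

Figure 1: Algorithm **Count**

**Theorem 3.2:** For every cost matrix, all positive demands and every concave $g$, the list $L_n$ contains an optimal assignment. Thus Algorithm **Count** solves (*PTP*).

**Proof:** We claim that for every word $\sigma$ of length $j$, the list $L_j$ contains a word of the same type and no greater unit cost. This is clear for $j=0$. For $j\ge1$, write $\sigma=\sigma' i$, and let $\tau'\in L_{j-1}$ be the word given by induction for $\sigma'$. Line 2 forms the word $\tau' i$. It has the type of $\sigma$, and its unit cost is $u(\tau')+c_{ij}\le u(\sigma)$. Line 3 keeps a word of this type whose unit cost is no greater, which proves the claim.

Now apply the claim to an optimal assignment, which exists by (1.1), and use Lemma 3.1. □

**Theorem 3.3:** For fixed $m\ge2$, and with an evaluation oracle for $g$, Algorithm **Count** solves (*PTP*) in $O(n^m)$ operations, of which at most $\binom{n+m-1}{m-1}$ are evaluations of $g$. It is strongly polynomial in this oracle model.

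**Proof:** The type of a word of length $j$ is determined by its first $m-1$ entries. So $L_j$ fits in an array indexed by $\{0,\ldots,n\}^{m-1}$. Store each word as its unit cost, its last letter and a pointer to its prefix in $L_{j-1}$. Appending a letter and comparing the result with the current array entry then takes $O(1)$ operations. Each of the $n$ rounds therefore takes $O(n^{m-1})$ operations.

The list $L_n$ has one word for each of the $\binom{n+m-1}{m-1}=O(n^{m-1})$ types. For each word $\tau$, line 4 reads off its letters and computes $r(x^\tau)$ and $c\cdot x^\tau$ in $O(n)$ operations, and then evaluates $g$ once. The total is $O(n^m)$.

Apart from indices, each number computed is a sum of at most $n$ terms of the form $c_{ij}$, $b_j$ or $b_jc_{ij}$, and at most one oracle value. For rational data, its length is therefore polynomial in the lengths of the input and of that value. □

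Since $m\le 2m-2$ for $m\ge2$, Theorem 3.3 contains the main theorem of [HH93] (Corollary 3.4 and Theorem 3.5 there). The exponent is smaller for every $m\ge3$.

**Remark:** The function $g$ enters only in line 4. As in [HH93], it is therefore enough to have an oracle that compares the objective values of two given solutions.

### 3.3 The Parametric Problem

The proof in [HH93] goes through the breakpoints of the function
$$z(\alpha)=\min\{c\cdot x:\ x\in X,\ r(x)=\alpha\},\qquad \alpha\in D.$$
Here they are obtained as a by-product. The epigraph of $z$ is the polyhedron $P=\{(r(x),s): x\in X,\ s\ge c\cdot x\}$. We call $\alpha$ a *breakpoint* if $(\alpha,z(\alpha))$ is a vertex of $P$.

**Corollary 3.4:** For every breakpoint $\alpha$ there is a $\tau\in L_n$ with $r(x^\tau)=\alpha$ and $c\cdot x^\tau=z(\alpha)$. In particular, there are at most $\binom{n+m-1}{m-1}$ breakpoints.

**Proof:** The vertex $(\alpha,z(\alpha))$ is the unique minimizer over $P$ of some linear function $(\beta,s)\mapsto\lambda\cdot\beta+\mu s$. Since $P$ contains the upward ray from this vertex, $\mu>0$, and we may scale so that $\mu=1$. Take $g(\beta)=\lambda\cdot\beta$. Then every optimal solution $x$ of (*PTP*) satisfies $(r(x),c\cdot x)=(\alpha,z(\alpha))$. The list $L_n$ does not depend on $g$, and by Theorem 3.2 it contains an optimal assignment. □

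For $m=2$ this is the bound $n+1$ of [TDG93]. In general it is the cell count of [DJS12, Corollary 2.10], stated for the transportation problem.

## 4. Open Problems

Algorithm **Count** spends $O(n^m)$ operations on a list of length $O(n^{m-1})$. For $m=2$, the sorting method of [TDG93] is faster. Is there an equally elementary algorithm that takes $O(n^{m-1}\log n)$ operations for every fixed $m$?

Both (1.1) and Lemma 3.1 use the fact that each sink may choose its source freely. If the sources have capacities, an optimal solution may have to split some demands. It would be interesting to find a comparably short argument for that case.
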